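# Thermodynamic stability, Lesche stability, and the tails of maximum-entropy distributions

Claude

*Autonomous unpublished manuscript*

The generalized entropy optimized by a distribution of a given form $f$ is studied for $N\ge2$ statistically independent finite systems that share a fixed total energy. It is called $N$-stable if, for all spectra and energies, it has only one maximizer among the product states. This form of thermodynamic stability is shown to imply Lesche stability whenever $f$ has a finite moment of order $1/(N-1)$, and no lower order suffices. If $f$ has a finite first moment, 2-stability forces it to be an exponential or a pure power law, up to bounded factors. Neither a composition law nor regular asymptotic behavior is assumed. The entropy for the stretched-exponential distribution and the weakly deformed quantum-group and $\kappa$-entropies are found not to be 2-stable, whereas the $\kappa$-entropy with $1/4\le\kappa<1$ is $N$-stable for every $N$.

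PACS numbers: 05.20.-y, 05.70.-a, 02.50.-r, 05.90.+m

## I. INTRODUCTION

The principle of maximum entropy becomes very permissive once the entropy may be chosen freely. Abe [1] showed that essentially any decreasing distribution, $p_i=f(\alpha+\beta Q_i)$, optimizes a suitable concave entropy under the ordinary constraints. Exponentials, stretched exponentials and power laws then stand on the same footing, and further physical requirements are needed to tell them apart. Two such requirements are called stability. Lesche stability [2] concerns the response of the entropy to small errors in the distribution. Thermodynamic stability concerns the equilibrium of systems that exchange energy.

Abe, Kaniadakis and Scarfone [3] derived a condition for Lesche stability of these entropies, and stressed that it is a different property from thermodynamic stability. The two have been studied separately. For the former, continuity bounds, a counterexample, and a criterion based on scaling limits are given in Refs. [4–6]. For the latter, conditions are known for the Tsallis entropy [7,8] and for the microcanonical forms of some other entropies [8,9]. They rely on composability, that is, on a formula for the entropy of two independent systems in terms of their separate entropies, and Wada [8] noted that corresponding conditions were not known without it. Results that single out the Tsallis form or its composition law likewise assume an exact identity, such as composability [10,11] or factorization of the inferred distribution [12].

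In this paper, we ask whether one stability in fact implies the other. We formulate thermodynamic stability without a composition law, by requiring that $N$ independent systems with arbitrary spectra and a given total energy have only one state of maximum entropy. We shall show that this implies Lesche stability if $f$ has a finite moment of order $1/(N-1)$, and that this order is optimal. If $f$ has a finite first moment, two systems already leave only exponentials and pure power laws, up to bounded factors. The three Lesche-stable families of Ref. [3] are then reexamined, and each is found to have members that violate the requirement.

## II. GENERALIZED ENTROPY

Let $f$ be an integrable, continuous, strictly decreasing function from $(t_{\min},t_{\max})$ onto $(0,1)$, and put $f=0$ beyond $t_{\max}$. Its entropy is [1,3]

$$S[p]=\sum_{i=1}^W g(p_i)-g(1),\qquad g(x)=\int_0^x dy\,f^{-1}(y).\tag{1}$$

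A translation of $t$ leaves $S$ unchanged, so we take $t_{\min}\ge0$. Then $g$ is continuous, strictly increasing and strictly concave, with $g(0)=0$. In particular,

$$\frac{g(Kx)-g(x)}{(K-1)x}\le f^{-1}(x)\le\frac{g(x)}x\qquad(1<K\le1/x).\tag{2}$$

Below, $C$ denotes a positive constant that may change from line to line. We write $A\asymp B$ if $A/B$ lies between two positive constants. For $f(t)$, this refers to large $t$.

The moments of $f$ are $M_\mu=\int_{t_{\min}}^{t_{\max}}dt\,t^\mu f(t)$, with $\mu>0$. For $\tau\ge t_{\min}$ we have $g(x)\le\tau x+\int_\tau^\infty dt\,f(t)$, and the last integral is $o(\tau^{-\mu})$ if $M_\mu<\infty$. Taking $\tau=\eta x^{-1/(1+\mu)}$ with arbitrarily small $\eta>0$, we find

$$M_\mu<\infty\quad\Longrightarrow\quad g(x)=o\big(x^{\mu/(1+\mu)}\big)\qquad(x\to0).\tag{3}$$

Most of the analysis concerns the sequence $L_n=2^ng(2^{-n})$, $n\ge0$, which satisfies

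$$0<L_n<L_{n+1}<2L_n,\qquad L_n\to t_{\max},\qquad 2^{-n}L_n\to0.\tag{4}$$

We shall use two classical facts [13]. First, if a nonnegative sequence $a_n$ is subadditive or superadditive, then $a_n/n$ has a limit (possibly infinite in the second case). Second, for a real sequence,

$$\sup_{n,d\ge0}|a_{n+d}-a_n-a_d|<\infty\quad\Longrightarrow\quad a_n=an+O(1)\ \text{ for some real }a.\tag{5}$$

## III. STABILITY CRITERIA

### 1. Lesche stability

The entropy is Lesche stable if, for every $\varepsilon>0$, there is a $\delta>0$ independent of $W\ge2$ such that $\|p-p'\|_1<\delta$ implies $|S[p]-S[p']|<\varepsilon S_{\max}$. Here $S_{\max}=Wg(1/W)-g(1)$. When $t_{\max}=\infty$, this is equivalent to the existence of $C,c>0$ with

$$g(\delta x)\le C\delta^c g(x)\qquad(0<x,\delta\le1).\tag{6}$$

This is a version of the criteria of Refs. [3,6] that does not presuppose a scaling limit, and we include its short proof. Since $g(x)\le g(2x)\le2g(x)$, it is enough to check Eq. (6) when $x$ and $\delta$ are powers of $1/2$.

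If $\|p-p'\|_1\le\delta\le1$, concavity gives the bound of Refs. [3,4],

$$|S[p]-S[p']|\le\sum_i g(|p_i-p_i'|)\le Wg(\delta/W).$$

Also, $S_{\max}\ge(1-L_0/L_1)\,Wg(1/W)$. Hence Eq. (6) implies stability.

Conversely, let $W=2^n$, let $p$ be concentrated on one state, and let $p'_i=(1-2^{-d})p_i+2^{-d}/W$. Stability provides a $d$ such that $(W-1)g(2^{-n-d})-g(1)\le S[p']\le L_n/4$ for all $n\ge1$. Since $L_n\to\infty$, it follows that $g(2^{-n-d})\le g(2^{-n})/2$ for all large $n$. Iteration gives Eq. (6).

### 2. Thermodynamic stability

Consider $N$ subsystems, the $k$th of which has $W_k$ states with real energies $Q^{(k)}_i$. As in Refs. [7–9], they are statistically independent. A state of the whole is therefore a point $P=(p^{(1)},\dots,p^{(N)})$ of a product $X$ of probability simplices. Its entropy, apart from the constant $g(1)$, and its energy are

$$F(P)=\sum_{i_1,\dots,i_N}g\big(p^{(1)}_{i_1}\cdots p^{(N)}_{i_N}\big),\qquad E(P)=\sum_{k}\sum_i p^{(k)}_iQ^{(k)}_i.\tag{7}$$

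*We call $S$ $N$-stable if, for all finite $W_k$, all energies $Q_i^{(k)}$ and every attainable $U$, the function $F$ has exactly one maximizer on $\{P\in X:E(P)=U\}$.*

A subsystem may have a single state, so $(N+1)$-stability implies $N$-stability. For two identical subsystems, a unique maximizer must be symmetric. Thus 2-stability implies the familiar condition $S(U,U)>S(U+\Delta U,U-\Delta U)$ for $\Delta U\neq0$, where $S(U_1,U_2)$ is the largest entropy of a product state with the indicated energies. It also excludes coexistence of two different equilibria, for equal or unequal subsystems.

We first show that $N$-stability makes every set $\mathcal C=\{P\in X:F(P)\ge z\}$ convex. We use induction on $\sum_kW_k$, the case in which $X$ is a point being trivial.

Let $P^*$ consist of the uniform distributions. In each $p^{(k)}$ separately, $F$ is concave and symmetric, so it does not decrease when $p^{(k)}$ is mixed with the uniform distribution. Hence $P^*$ maximizes $F$, and $\mathcal C$ is star-shaped about $P^*$. We may assume $z<F(P^*)$, since the case of equality follows by intersection. Then $P^*$ is an interior point of the compact convex hull $\mathcal K$ of $\mathcal C$, relative to the affine hull of $X$. It suffices to show that each boundary point $P$ of $\mathcal K$ belongs to $\mathcal C$.

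Choose a supporting linear functional $E$, with $E\ge U=E(P)$ on $\mathcal K$ and $E(P^*)>U$. Every linear functional has the form in Eq. (7). The point $P$ is a convex combination of points of $\mathcal C\cap\{E=U\}$, and there are two cases.

- If $U=\min_XE$, these points lie in a proper face of $X$. This face is a product of smaller simplices, so $P\in\mathcal C$ by induction.
- If $U>\min_XE$, each point of $X$ with energy $U$ is a limit of points of $X$ with lower energy, which are outside $\mathcal C$. Thus $F\le z$ at energy $U$, and every point of $\mathcal C\cap\{E=U\}$ is a maximizer. There is only one, and it must be $P$.

Therefore, an $N$-stable entropy satisfies

$$F\Big(\frac{P+P'}2\Big)\ge\min\{F(P),F(P')\}\qquad(P,P'\in X).\tag{8}$$

## IV. RELATION BETWEEN THE TWO STABILITIES

Throughout this section, $S$ is $N$-stable for some $N\ge2$. We apply Eq. (8) to distributions built from blocks. A *block of level $n$ and weight $w$* consists of $w2^n$ states, each with probability $2^{-n}$. A choice of one block in each subsystem contributes to $F$ the amount

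$$w_1\cdots w_N\,L_{n_1+\cdots+n_N}.\tag{9}$$

### 1. Linear or geometric growth

Here we use only two subsystems. Let $P$ consist of blocks of weight one and levels $i,i'$. Let $P'$ consist of blocks of weight one and levels $j,j'$, placed on other states. Then $F(P)=L_{i+i'}$ and $F(P')=L_{j+j'}$. At the midpoint, $F=\Sigma/4$, where

$$\Sigma=L_{i+i'+2}+L_{i+j'+2}+L_{j+i'+2}+L_{j+j'+2}.$$

For $i=j'=n$ and $i'=j=0$, Eq. (8) reads $L_2+2L_{n+2}+L_{2n+2}\ge4L_n$. If $t_{\max}$ were finite, the limit $n\to\infty$ would give $L_2\ge t_{\max}$, contrary to Eq. (4). Hence $t_{\max}=\infty$.

Suppose now that

$$\liminf_{n\to\infty}L_{n+d}/L_n=1\qquad\text{for every }d.\tag{10}$$

A vanishing amount of probability can then carry any prescribed amount of entropy, and this turns the minimum in Eq. (8) into an average. The mechanism is related to the effect of an additive variable on quasiconcavity [14].

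By symmetry, assume $z=L_{j+j'}-L_{i+i'}\ge0$. Let $n\to\infty$ along a sequence on which $L_{n+i'+j'+2}/L_n\to1$, and put $w=2^{-n}\lfloor2^nz/L_n\rfloor$. By Eq. (4), $w\to0$ and $wL_n\to z$. Multiply the first distribution of $P$ by $1-w$, and add a block of level $n$ and weight $w$ on new states. By Eq. (9), the value of $F$ at the modified point tends to $L_{i+i'}+z=F(P')$, and its value at the new midpoint tends to $\Sigma/4+z/2$. Thus Eq. (8) gives

$$\Sigma\ge2L_{i+i'}+2L_{j+j'}.\tag{11}$$

Put $a_n=L_{2n}$ and $b_n=a_{n+1}-a_n>0$. The choices $(i,i',j,j')=(0,0,2n,2d)$ and $(2n,0,0,2d)$ in Eq. (11) together yield

$$|a_{n+d}+a_0-a_n-a_d|\le b_0+b_n+b_d+b_{n+d}.\tag{12}$$

For $d=3$, this implies $b_{n+3}\ge b_{n+2}+b_{n+1}-C_0$ with a constant $C_0>0$.

Assume that $b_{n_0}>3C_0$ for some $n_0\ge2$. By induction, $b_n>2C_0$ and $b_{n+2}\ge b_{n+1}+b_n/2$ for all $n\ge n_0$. The sequence $b_n$ is then eventually increasing, with $b_{n+2}\ge3b_n/2$. Summing gives $a_n\le Cb_n$, which contradicts Eq. (10) with $d=3$. So $b_n$ is bounded, and Eqs. (5) and (12) show that $a_n$ is linear up to a bounded term. Its slope is positive because $L_n\to\infty$.

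If Eq. (10) fails, then $\inf_nL_{n+d}/L_n>1$ for some $d$, since $L_n$ is strictly increasing. Defining

$$\epsilon_m=\sup_{n\ge0}L_n/L_{n+m}\in[2^{-m},1],$$

we conclude that one of the following holds:

$$L_n=\lambda n\ln2+O(1)\qquad\text{for some }\lambda>0,\tag{13}$$

$$\epsilon_m\le C\rho^m\qquad\text{for some }\rho\in(0,1)\text{ and all }m.\tag{14}$$

### 2. An inequality for two phases

To analyze the case of Eq. (14), we use all $N$ subsystems. Put

$$\ell_n=\log_2L_n,\qquad r_n=2^{1-N}\frac{L_{n+N}}{L_n}=\frac{2g(2^{-n-N})}{g(2^{-n})}.$$

Suppose that integers $m,d\ge1$ and $i,j,\theta$ satisfy

$$\begin{gathered}i\ge Nm,\qquad j-(N-1)d\ge Nm,\\ \ell_{i+kd}-\ell_i\le k\theta-m,\qquad \ell_j-\ell_{j-kd}\ge k\theta+m\qquad(1\le k\le N-1).\end{gathered}\tag{15}$$

In words, $\ell$ grows appreciably faster before $j$ than after $i$. From this we construct two states for which the cross terms in the mixture are negligible.

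The case $k=1$ shows that $0<\theta<d$. With $y=2^{-\theta}$ and $\epsilon=\epsilon_m$, Eq. (15) implies

$$y^kL_{i+kd}\le\epsilon L_i,\qquad L_{j-kd}\le\epsilon y^kL_j\qquad(1\le k\le N-1).\tag{16}$$

Give each subsystem two disjoint blocks, A and B, and one spare state. In the first $N-1$ subsystems, A has level $m$ and weight 1, and B has level $m+d$ and weight $y$. In the last subsystem, the levels are

$$n_A=i-(N-1)m\ge m,\qquad n_B=j-(N-1)(m+d)\ge m.$$

Put $V_A=L_i$, $V_B=y^{N-1}L_j$ and $V=\min\{V_A,V_B\}$. Let the weight $w_A$ be the largest multiple of $2^{-n_A}$ not exceeding $V/V_A$, and define $w_B$ likewise. At least one of these weights equals 1. By Eqs. (4), (15) and (16), the rounding errors obey

$$2^{-n_A}V_A\le L_{(N-1)m}\le\epsilon\min\{L_i,L_{j-(N-1)d}\}\le\epsilon V,$$

$$2^{-n_B}V_B\le y^{N-1}L_{(N-1)(m+d)}\le\epsilon y^{N-1}\min\{L_j,L_{i+(N-1)d}\}\le\epsilon V.$$

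Hence the contributions $w_AV_A$ and $w_BV_B$ of the choices "all A" and "all B" lie between $(1-\epsilon)V$ and $V$. A mixed choice contributes $w_Ay^kL_{i+kd}$ or $w_By^{N-1-k}L_{j-kd}$, with $1\le k\le N-1$. By Eq. (16), this is at most $\epsilon V$.

Let $P_A$ consist of the A blocks, with the remaining probability placed on the spare states, and define $P_B$ likewise. Both have $F\ge(1-\epsilon)V$. At their midpoint, the probabilities within the blocks are halved, and $F$ splits into $3^N$ terms, which we bound as follows.

- The two pure terms are at most $Vr_i/2$ and $Vr_j/2$.
- Each mixed term without a spare state is at most $\epsilon V$, because $g$ is increasing.
- In a term with spare states, raise their probabilities to 1 and undo the halving of the blocks. This does not decrease the term. Next, replace each spare state by a block of weight 1 from the same subsystem, whose level is at least $m$. The term is multiplied by at least $1/\epsilon$, and the result is at most $V$. So the original term is at most $\epsilon V$.

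Equation (8) now gives $1-\epsilon\le(r_i+r_j)/2+(3^N-2)\epsilon$. Thus Eq. (15) implies

$$r_i+r_j\ge2-2\cdot3^N\epsilon_m.\tag{17}$$

### 3. Lesche stability from thermodynamic stability

Assume that $M_{1/(N-1)}<\infty$. In the case of Eq. (13), $L_{n+d}\le C(1+d)L_n$, so Eq. (6) holds. In the case of Eq. (14), put

$$\chi_n=\ell_n-(1-1/N)\,n.$$

Then $r_n=2^{\chi_{n+N}-\chi_n}$, and $\chi_n\to-\infty$ by Eq. (3). Thus $\prod_{m\ge1}r_{Nm}=0$, while $\sum_m\epsilon_m<\infty$. Consequently, there is an $m\ge1$ such that $i=Nm$ satisfies $r_i<1-2\cdot3^N\epsilon_m$. Fix these numbers, and choose $\eta\in(0,1/N)$ with

$$r_i+2^{N\eta}<2-2\cdot3^N\epsilon_m.\tag{18}$$

Let $J$ be the set of multiples $j$ of $N$ for which $r_j\le2^{N\eta}$. It is infinite, because $\chi_n\to-\infty$. We show that its gaps are bounded.

Take a multiple $d$ of $N$ so large that $\eta d\ge2m$ and $\chi_{i+kd}\le\chi_i$ for all $k\ge1$. With $\theta=(1-1/N)d+m$, the conditions on $i$ in Eq. (15) hold. Suppose that some $j\in J$ with $j\ge Nm+(N-1)d$ has no predecessor in $J$ within distance $(N-1)d$. Then $\chi_j-\chi_{j-kd}\ge k\eta d$ for $1\le k\le N-1$, so

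$$\ell_j-\ell_{j-kd}\ge k(\theta-m)+2km\ge k\theta+m.$$

All of Eq. (15) holds, and Eq. (17) contradicts Eq. (18).

So $J$ has bounded gaps. For each $j\in J$, the decreasing sequence $g(2^{-n})$ is multiplied by at most $2^{N\eta-1}<1$ between $n=j$ and $n=j+N$. This gives Eq. (6), and we arrive at our first main result.

**Theorem 1.** *Let $N\ge2$. If the entropy in Eq. (1) is $N$-stable and $M_{1/(N-1)}<\infty$, then it is Lesche stable.*

### 4. Form of the tail

Now let $N=2$ and $M_1<\infty$. In the case of Eq. (13), monotonicity of $g(x)/x$ gives $g(x)=-\lambda x\ln x+O(x)$. Equation (2) with $K=2$ then gives $f^{-1}(x)=-\lambda\ln x+O(1)$.

Consider the case of Eq. (14). Whenever $i\ge2m$, $j-d\ge2m$ and $r_i+r_j<2-18\epsilon_m$, we must have

$$\ell_j-\ell_{j-d}<\ell_{i+d}-\ell_i+2m+1.\tag{19}$$

Otherwise $\theta=\lceil\ell_{i+d}-\ell_i\rceil+m$ would satisfy Eq. (15), in conflict with Eq. (17). We apply Eq. (19) twice. In doing so, we use that a bounded shift of an index changes $\ell$ by a bounded amount.

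First take $m$, $i$ and $J$ from the preceding subsection. Given $n\ge0$ and $d\ge1$, let $j$ be the least element of $J$ with $j\ge n+d+2m$. Since $J$ has bounded gaps, Eq. (19) yields

$$\ell_{n+d}-\ell_n\le\ell_d+C,\tag{20}$$

with $C$ independent of $n$ and $d$. The same inequality holds for $\chi$. As $\chi_d\to-\infty$, there is an even $D$ such that $\chi_{n+D}-\chi_n\le-1$ for all $n$. This means $r_nr_{n+2}\cdots r_{n+D-2}\le1/2$. Hence the set $J'=\{j:r_j\le2^{-2/D}\}$ also has bounded gaps.

Next choose a new $m$ with $2\cdot2^{-2/D}<2-18\epsilon_m$. Given $n$ and $d$, let $i$ and $j$ be the least elements of $J'$ with $i\ge n+2m$ and $j\ge d+2m$. Now Eq. (19) yields the opposite bound,

$$\ell_d\le\ell_{n+d}-\ell_n+C.\tag{21}$$

By Eqs. (5), (20) and (21), $\ell_n=(1-q)n+O(1)$ for some $q$. Equation (14) requires $q<1$, and $\chi_n\to-\infty$ requires $q>1/2$. Thus $g(x)\asymp x^q$. Equation (2) with a large fixed $K$ gives $f^{-1}(x)\asymp x^{q-1}$ for small $x$. We have obtained our second main result.

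**Theorem 2.** *If the entropy in Eq. (1) is 2-stable and $M_1<\infty$, then $t_{\max}=\infty$ and one of the following holds, with constants independent of $p$ and $W$:*

*(i) for some $\lambda>0$, $\ f(t)\asymp e^{-t/\lambda}$ and $S[p]=-\lambda\sum_ip_i\ln p_i+O(1)$;*

*(ii) for some $q\in(1/2,1)$, $\ f(t)\asymp t^{-1/(1-q)}$ and $S[p]+g(1)\asymp\sum_ip_i^{\,q}$.*

### 5. Arbitrarily many subsystems

Finally, suppose that $S$ is Lesche stable and $N$-stable for every $N$, with no assumption on the moments. Equation (13) again gives an exponential tail, so assume Eq. (14). By Eq. (6), we can fix $N$ so large that $r_n\le1/2$ for all $n$. Then fix $m$ with $2\cdot3^N\epsilon_m<1$. Equation (17) is now impossible, so Eq. (15) has no solution with this $m$.

Let $\ell_+(d)$ and $\ell_-(d)$ be the supremum and the infimum of $\ell_{n+d}-\ell_n$ over $n\ge Nm$. They are subadditive and superadditive, respectively, so $\ell_\pm(d)/d$ have limits $a_\pm$. By Eqs. (6) and (14), $0<a_-\le a_+<1$.

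For each $d$, choose $i\ge Nm$ such that $\ell_{i+(N-1)d}-\ell_i$ is within 1 of the infimum. Choose $j\ge Nm+(N-1)d$ such that $\ell_j-\ell_{j-(N-1)d}$ is within 1 of the supremum. For $1\le k\le N-1$,

$$\ell_{i+kd}-\ell_i\le\ell_-\big((N-1)d\big)+1-\ell_-\big((N-1-k)d\big)=ka_-d+o(d),$$

and similarly $\ell_j-\ell_{j-kd}\ge ka_+d-o(d)$. If $a_-<a_+$, then $\theta=\lfloor(a_-+a_+)d/2\rfloor$ would solve Eq. (15) for large $d$.

Hence $a_-=a_+=a$, and $g(x)=x^{1-a+o(1)}$. Equations (2) and (6) give $f^{-1}(x)\asymp g(x)/x$ for small $x$, so $f(t)=t^{-1/a+o(1)}$. Such a tail, like an exponential one, has a finite moment of some positive order. That in turn implies Lesche stability, by Theorem 1 with large $N$. We have therefore proved the following.

**Theorem 3.** *If the entropy in Eq. (1) is $N$-stable for every $N$, the following are equivalent:*

*(a) it is Lesche stable;*

*(b) $M_\mu<\infty$ for some $\mu>0$;*

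*(c) $f(t)\asymp e^{-t/\lambda}$ for some $\lambda>0$, or $f(t)=t^{-\nu+o(1)}$ for some $\nu\in(1,\infty)$.*

## V. EXAMPLES

In this section, we apply the theorems and show that they are sharp. For this we need a sufficient condition for $N$-stability.

Let $h(x)=xf^{-1}(x)$ be continuously differentiable on $(0,1)$. If there are two maximizers at the same energy, then $F$ attains its minimum over the segment joining them at an interior point. Discard the states that have zero probability there, since they have zero probability on the whole segment. Write the segment as $p_k(1+\xi u_k)$, where the probability $p_k$ and the variation $u_k$ are functions of the state of subsystem $k$. Each $u_k$ has mean zero under $p_k$, and not all of them vanish. Put

$$x=\prod_kp_k,\qquad v=\sum_ku_k,\qquad\sigma=\sum_ku_k^2.$$

At $\xi=0$, the derivatives of the joint probability are $xv$ and $x(v^2-\sigma)$. Hence

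$$F'=\sum h(x)\,v,\qquad F''=\sum\big[xh'(x)\,v^2-h(x)\,\sigma\big],\tag{22}$$

with sums over the joint states. Thus *$S$ is $N$-stable if $F'=0$ always implies $F''<0$.* Adding a multiple of $x$ to $h$ changes neither derivative.

Let $\langle\cdot\rangle_q$ be the average with weights proportional to $x^q$. The subsystems are independent under it, so

$$\langle v^2\rangle_q\le\langle\sigma\rangle_q+\langle v\rangle_q^2,\qquad\langle v^2\rangle_1=\langle\sigma\rangle_1>0.\tag{23}$$

### 1. Perturbed Boltzmann-Gibbs-Shannon and Tsallis entropies

Let $f^{-1}(x)=-\ln x+\psi(x)$, with $|\psi|\le\eta$ and $|x\psi'|\le\eta$, where $\eta<1/5$. Then

$$F''=\big\langle(-\ln x-1+\psi+x\psi')(v^2-\sigma)-(1-x\psi')\sigma\big\rangle_1.$$

The quantity $v^2-\sigma=\sum_{k\ne l}u_ku_l$ is orthogonal to the constants and to $\ln x$, and $\langle|v^2-\sigma|\rangle_1\le2\langle\sigma\rangle_1$. Hence $F''\le(5\eta-1)\langle\sigma\rangle_1<0$, and the entropy is $N$-stable for every $N$.

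Next suppose that $A_1\le h(x)/x^q\le A_2$ and $xh'(x)/x^q\le B$, with positive constants. If $F'=0$, then $(A_2+A_1)|\langle v\rangle_q|\le(A_2-A_1)\langle v^2\rangle_q^{1/2}$. With Eq. (23), this gives $4A_1A_2\langle v^2\rangle_q\le(A_1+A_2)^2\langle\sigma\rangle_q$. By Eq. (22), the entropy is therefore $N$-stable for every $N$ if

$$B(A_1+A_2)^2<4A_1^2A_2.\tag{24}$$

This covers the Tsallis entropy [15] with $0<q<1$, for which one may take $A_1=A_2=1$ and $B=q$. It also covers $f^{-1}(x)=x^{q-1}(1+\eta\sin\ln x)$ for small $\eta$.

The last example and the choice $\psi=\eta\sin\ln x$ show that the bounded factors in Theorem 2 need not converge, even if stability is required for every $N$.

### 2. Entropy for stretched-exponential distribution

The entropy generated by $f(t)=\exp(-t^\gamma)$ with $0<\gamma<1$ [1,16] is Lesche stable [3]. Its first moment is finite, and its tail has neither of the forms in Theorem 2. Hence it is not 2-stable for any such $\gamma$. There exist two finite systems and a total energy at which it has at least two different maximizers among the product states.

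The same conclusion holds for $\gamma>1$, for log-normal tails, for tails $t^ke^{-t}$ with $k\ne0$, and for every $f$ with $t_{\max}<\infty$. The last class includes the Tsallis entropy with $q>1$.

### 3. Quantum-group entropy

This entropy [17] is $S[p]=\sum_i(p_i^{\,q}-p_i^{\,b})/(b-q)$, where $0<q<1$ and $b=1/q$. Its tail is a pure power law, so Theorem 2 does not exclude it.

Put $\kappa=1-q$. Let $p$ be uniform on $\lfloor2^{1/\kappa}\rfloor$ states. Let $p'$ give probability $1/2$ to one other state and spread the rest evenly over $\lfloor3^{1/\kappa}\rfloor$ further states. Put $\bar p=(p+p')/2$. As $\kappa\to0$, the sums of the $q$th powers tend to 2 for $p$, $p'$ and $\bar p$. The sums of the $b$th powers tend to $1/2$, $2/3$ and $7/12$, respectively. Hence

$$2\kappa S[p\otimes p']=2\kappa S[p'\otimes p]\to4-\frac{48}{144},\qquad2\kappa S[\bar p\otimes\bar p]\to4-\frac{49}{144}.\tag{25}$$

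This violates Eq. (8), so the entropy is not 2-stable for $q<1$ sufficiently close to 1.

For $q\le1/4$, however, it is 2-stable. Up to a positive factor, we may use $h=qx^q-bx^b$ in Eq. (22). For $N=2$, the inequalities $v^2\le2\sigma$, $b>1$ and $\sum p_k^{\,q}\ge1$ give

$$F''\le\sum_{k=1}^2\Big[b\Big(\sum p_k^{\,b}u_k\Big)^2-q(1-2q)\sum p_k^{\,q}u_k^2\Big],$$

where the inner sums run over the states of subsystem $k$. Let $1-y$ be the largest value of $p_k$. Subtracting $(1-y)^{b-1}\sum p_ku_k=0$ and using the Cauchy-Schwarz inequality, we find

$$\Big(\sum p_k^{\,b}u_k\Big)^2\le(1-y)^{2b-2}y^{2-q}\sum p_k^{\,q}u_k^2.$$

Since $1-y\le e^{-y}$, for $q\le1/4$ the prefactor is at most

$$\Big[\frac{2-q}{e(2b-2)}\Big]^{2-q}\le(q/2)^{2-q}\le\frac{8^{1/4}}4\,q^2<q^2(1-2q).$$

Therefore $F''<0$.

### 4. $\kappa$-entropy

As in Refs. [3,18], take $f^{-1}(x)=(x^{-\kappa}-x^\kappa)/2\kappa$ with $0<\kappa<1$. Then

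$$S[p]=\frac1{2\kappa}\sum_i\Big(\frac{p_i^{1-\kappa}}{1-\kappa}-\frac{p_i^{1+\kappa}}{1+\kappa}\Big)-\frac1{1-\kappa^2}.$$

Equation (25) holds for the same distributions, so this entropy is not 2-stable for sufficiently small $\kappa>0$.

Now let $\kappa\ge1/4$. Translate $t$ by $1/(2\kappa)$, multiply the entropy by $2\kappa$, and put $q=1-\kappa$ and $w=x^\kappa$. Then $h/x^q=1+w-w^2$ lies in $[1,5/4]$, and

$$\frac{xh'}{x^q}=1-\kappa+w-(1+\kappa)w^2\le1-\kappa+\frac1{4(1+\kappa)}\le\frac{19}{20}.$$

Equation (24) requires only $B<80/81$. Hence the $\kappa$-entropy with $1/4\le\kappa<1$ is $N$-stable for every $N$.

### 5. Power law with a logarithmic correction

Let $f^{-1}(x)=x^{q-1}(1-\ln x)$ with $0<q<1$, so that $f(t)\asymp(t^{-1}\ln t)^{1/(1-q)}$. For $q>1/2$, Theorem 2 shows that the entropy is not 2-stable. We show that for $q\le1/2$ it is $N$-stable for every $N$.

Here $h=x^q\sum_l(1/N-\ln p_l)$. The probability measure $\pi\propto h$ is therefore a mixture $\sum_l\omega_l\pi_l$ of product measures, where $\pi_l$ differs from the measure defining $\langle\cdot\rangle_q$ only in its $l$th factor. Let $\Delta_l$ be the mean of $u_l$ under $\pi_l$ minus $\langle u_l\rangle_q$, and put $R=\sum_{l,k}\omega_l\operatorname{Var}_{\pi_l}u_k$. The law of total variance gives

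$$\operatorname{Var}_\pi v=R+\sum_{k<l}\omega_k\omega_l(\Delta_k-\Delta_l)^2\le2\Big[R+\sum_k\omega_k(1-\omega_k)\Delta_k^2\Big]=2\sum_k\operatorname{Var}_\pi u_k.$$

If $F'=0$, then $v$ has mean zero under $\pi$, so $\sum hv^2\le2\sum h\sigma$. Since $xh'=qh-x^q$,

$$F''\le(2q-1)\sum h\sigma-\sum x^qv^2<0.$$

At $q=1/2$, all moments of order $\mu<1$ are finite. Thus the first moment in Theorem 2 cannot be replaced by a lower one, even if stability is required for every $N$.

### 6. Entropies that are not Lesche stable

Fix $N\ge2$, put $y_n=e^{-n!}$, and let

$$g(x)=\varphi(x^{1/N}),\qquad\varphi(y)=\sum_{n\ge1}n!\,y_n\big(1-e^{-y/y_n}\big).\tag{26}$$

The derivative $g'$ is positive, continuous, integrable and strictly decreasing, so it is the inverse of an admissible $f$, with $t_{\max}=\infty$. The geometric mean is concave, and $\varphi$ is increasing and strictly concave. Distinct points of $X$ differ in at least one joint probability. Hence $F$ is strictly concave, and $S$ is $N$-stable.

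We have $\varphi(y)\le\sum_nn!\min\{y,y_n\}\le Cy\ln(e/y)$. By Eq. (2), $f(t)\le t^{-N/(N-1)+o(1)}$, so $M_\mu<\infty$ for every $\mu<1/(N-1)$.

For fixed $K>0$, the $n$th term dominates $\varphi(Ky_n)$, and $\varphi(Ky_n)/(n!\,y_n)\to1-e^{-K}$. Thus $\varphi(y_n)/\varphi(Ky_n)>1/2$ for large $n$, however large $K$ is, and Eq. (6) fails. The order of the moment in Theorem 1 is therefore optimal. By that theorem, this entropy is not $(N+1)$-stable, so the conditions for different $N$ are all distinct.

Finally, some moment must be assumed even when all $N$ are allowed. Take

$$g(x)=\int_0^{1/10}dq\,q^{-1/2}x^q,\qquad h(x)=\int_0^{1/10}dq\,q^{1/2}x^q.\tag{27}$$

As $x\to0$, $g(x)\sim[\pi/\ln(1/x)]^{1/2}$, so $t_{\max}=\infty$ and Eq. (6) fails.

Since $\langle p_k^{1-q}u_k\rangle_q=0$, the Cauchy-Schwarz inequality gives $\langle u_k\rangle_q^2\le c_k\langle u_k^2\rangle_q$, where

$$c_k=\langle(1-p_k)^2\rangle_q\le\min\{1,\tfrac12\langle-\ln p_k\rangle_q\}.$$

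Hence $\langle v\rangle_q^2\le\sum_{k,l}c_l\langle u_k^2\rangle_q$. We use the first bound on $c_l$ when $l=k$, and the second one together with independence when $l\ne k$. Equation (23) then gives

$$\sum x^qv^2\le\sum x^q\big(2-\tfrac12\ln x\big)\sigma.$$

Multiply this by $q^{3/2}$ and integrate over $(0,1/10)$. We have $xh'\le h/10$, and integration by parts gives $(-\ln x)\,xh'\le3h/2$. Therefore

$$F''\le\big(\tfrac15+\tfrac34-1\big)\sum h\sigma<0.$$

This entropy is $N$-stable for every $N$, but it is not Lesche stable.

## VI. CONCLUDING REMARKS

We have compared Lesche stability with thermodynamic stability, understood as uniqueness of the equilibrium of independent systems. Neither implies the other in general, as the stretched-exponential entropy and Eq. (27) show. However, $N$-stability implies Lesche stability as soon as $f$ has a finite moment of order $1/(N-1)$. With a finite first moment, 2-stability brings the entropy within the bounds of Theorem 2 of the Boltzmann-Gibbs-Shannon or the Tsallis form.

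Hanel and Thurner [6] classify entropies by the behavior $g(x)\asymp x^c[\ln(1/x)]^d$ at small $x$. In the range $1/2<c\le1$, Theorem 2 and Sec. V.1 show that the classes containing a 2-stable entropy of the form in Eq. (1) are exactly $(c,d)=(1,1)$ and $(c,0)$ with $c<1$.

The conditions on the tail are necessary but not sufficient, as the weakly deformed $\kappa$-entropy shows. We have not located the exact stability boundaries of the quantum-group and $\kappa$ families. Our definition also concerns product states and all finite spectra, so its failure does not preclude a unique equilibrium for a particular model.

## References

[1] S. Abe, J. Phys. A **36**, 8733 (2003).

[2] B. Lesche, J. Stat. Phys. **27**, 419 (1982).

[3] S. Abe, G. Kaniadakis, and A. M. Scarfone, *Stabilities of generalized entropies*, arXiv:cond-mat/0401290.

[4] J. Naudts, arXiv:math-ph/0208038.

[5] A. El Kaabouchi et al., arXiv:0903.4169.

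[6] R. Hanel and S. Thurner, Europhys. Lett. **93**, 20006 (2011); S. Thurner and R. Hanel, arXiv:1104.2070.

[7] J. D. Ramshaw, Phys. Lett. A **198**, 119 (1995).

[8] T. Wada, arXiv:cond-mat/0307419.

[9] A. M. Scarfone and T. Wada, arXiv:cond-mat/0504117.

[10] S. Abe, Phys. Rev. E **63**, 061105 (2001).

[11] A. Enciso and P. Tempesta, arXiv:1702.01336.

[12] J. E. Shore and R. W. Johnson, IEEE Trans. Inf. Theory **26**, 26 (1980); J. Uffink, Stud. Hist. Phil. Mod. Phys. **26**, 223 (1995); P. Jizba and J. Korbel, Phys. Rev. Lett. **122**, 120601 (2019).

[13] G. Pólya and G. Szegő, *Problems and Theorems in Analysis I* (Springer, Berlin, 1972), Part I, Problems 98 and 99; D. H. Hyers, Proc. Natl. Acad. Sci. USA **27**, 222 (1941).

[14] G. Debreu and T. C. Koopmans, Math. Programming **24**, 1 (1982).

[15] C. Tsallis, J. Stat. Phys. **52**, 479 (1988).

[16] C. Anteneodo and A. R. Plastino, J. Phys. A **32**, 1089 (1999).

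[17] S. Abe, Phys. Lett. A **224**, 326 (1997).

[18] G. Kaniadakis, Physica A **296**, 405 (2001).
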